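\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\ty}{\widetilde{y}}
\newcommand{\tz}{\widetilde{z}}

\title{A Short Convergence Proof for\\ Accelerated Sparsified SGD with Error Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accelerated sparsified stochastic gradient method with error feedback (S-SNAG-EF) of Murata and Suzuki is revisited. Their analysis unrolls the optimization error and the compression error over the whole run, and then cancels weighted sums of gradient norms. We replace this by one induction on two scalar inequalities. The key observation is that the effect of compression on one step can be bounded with either of two tangent planes of the objective. Once the better one is used, no cancellation is needed. The proof is self-contained and keeps the original algorithm, assumptions and parameter relations. It gives the full iteration complexity of Murata and Suzuki for strongly convex problems, and in fact a sharper bound that is at most linear in the compression factor $d/k$. Their nonconvex guarantee follows as well.
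\end{abstract}

\section{Introduction}
When training data are spread over $P$ processors, learning amounts to minimizing
\[
F(x)=\frac1{NP}\sum_{p=1}^P\sum_{i=1}^N f_{i,p}(x),\qquad x\in\R^d,
\]
where processor $p$ has access only to $f_{1,p},\dots,f_{N,p}$. Exchanging gradients can take longer than computing them. \emph{Sparsification} shortens each message to $k$ of the $d$ coordinates, but it adds noise. \emph{Error feedback} limits the damage by storing the transmission error and adding it to later messages.

Murata and Suzuki \cite{MS} combined these two devices with Nesterov's acceleration in a method called S-SNAG-EF. Their main theorem \cite[Theorem 4.3]{MS} concerns an $L$-smooth, $\mu$-strongly convex objective with gradient variance at most $\V$. It states that the last iterate has expected objective gap at most $\varepsilon$ after
\begin{equation}\label{eq:MS}
\widetilde O\left(\sqrt{\frac L\mu}+\frac{\V}{P\mu\varepsilon}+\frac dk
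+\frac{(d/k)^{3/2}}{P^{1/2}}\sqrt{\frac L\mu}
+\frac{(d/k)^{4/3}}{P^{1/3}}\Big(\frac L\mu\Big)^{2/3}
+\frac{d/k}{P^{1/4}}\Big(\frac{L^2\V}{\mu^3\varepsilon}\Big)^{1/4}\right)
\end{equation}
iterations. The difficulty is a circular dependence: the compression error perturbs the iterates, and the gradients at those iterates feed the compression error. The aim of this paper is to handle this dependence as directly as possible.

\paragraph*{Main contribution}
We prove \eqref{eq:MS} from (i) a one-step inequality for the usual Nesterov potential, with an error term that is the minimum of two elementary bounds; and (ii) a one-step inequality for the compression error.
\begin{framed}\noindent
The potential and the rescaled compression error stay below a common geometric envelope, as one induction step shows. This proves \eqref{eq:MS} with explicit constants and without its fourth term.
\end{framed}
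\noindent Table \ref{tab} compares the two proofs. The saving comes mainly from its first row. In \cite{MS}, negative gradient terms are carried through the whole analysis in order to cancel the gradients in the compression error. With the minimum in (i), the crude bound $\|\nabla F\|^2\le 2L(F-F(x_*))$ is enough.

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.2\textwidth}p{0.38\textwidth}p{0.32\textwidth}}
\toprule
Task & Murata and Suzuki \cite{MS} & This paper\\
\midrule
Combining the two errors & Unroll both recursions, exchange double sums (Lemma A.7), cancel gradient norms & One induction; no sums over iterations\\
Accelerated step & Proximal three-point inequality and two weighted comparisons (B.3--B.5) & Expand a square and compare with one point\\
Coupled memories & Separate recursions, recombined with weights (Proposition 4.2) & One recursion with a $2\times2$ matrix\\
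Factor $1/P$ & Induction on correlations between processors (Lemma B.2) & Built into the norm\\
\bottomrule
\end{tabular}
\caption{The two proofs of \eqref{eq:MS}. Statement numbers refer to \cite{MS}.}
\label{tab}
\end{table}

\paragraph*{Related Work}
Stich et al.\ \cite{SCJ} analysed serial error feedback through virtual iterates, following the perturbed iterate method of Mania et al.\ \cite{Mania}. Murata and Suzuki \cite{MS} carried this over to the accelerated parallel method, and theirs is the only earlier proof of \eqref{eq:MS} that we know. We keep their virtual iterates, their linearization at the virtual point, and the order of the relative weight they give to the two memories. None of their lemmas is assumed.

Our other linearization is the shifted-point estimate of Devolder et al.\ \cite{DGN}. A related minimum of two error weights appears in Gao et al.\ \cite[Theorem 4.2]{Gao}, who treat a different accelerated method for general convex objectives by summing errors over the run. Qian et al.\ \cite{QRZ} accelerated error feedback using variance reduction. They track the averaged memory together with the individual ones, and we do the same. Yuan and Ma \cite{YM} used a change of coordinates to control discrepancies between accelerated iterates in federated optimization. The potential and the comparison point below are standard for accelerated methods \cite{Nesterov,Tseng}, and the final induction is an elementary form of the small-gain argument used by Nedi\'c et al.\ \cite{NOS}. Our contribution is the observation that the two linearizations together let such an induction reach \eqref{eq:MS}.

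\section{Notation and Assumptions}
We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $[n]=\{1,\dots,n\}$. The symbol $\widetilde O$ suppresses logarithms. Fix an even integer $k$ with $2\le k\le d$. The compressor $\mathcal C=\mathrm{RandComp}(\cdot,k/2)$ chooses $k/2$ distinct coordinates uniformly at random, multiplies them by $2d/k$, and sets the others to zero. A coordinatewise computation gives
\begin{equation}\label{eq:comp}
\E\,\mathcal C(v)=v,\qquad \E\|\mathcal C(v)-v\|^2=\omega\|v\|^2,\qquad \omega=2d/k-1.
\end{equation}
The assumptions are those of \cite{MS}.

\begin{assump}\label{a1}
The minimum of $F$ is attained at a point $x_*$.
\end{assump}
\begin{assump}\label{a2}
The gradient $\nabla F$ is $L$-Lipschitz.
\end{assump}
\begin{assump}\label{a3}
For every $x$, we have $\frac1{NP}\sum_{i,p}\|\nabla f_{i,p}(x)-\nabla F(x)\|^2\le\V$.
\end{assump}
\begin{assump}\label{a4}
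The function $F-\frac\mu2\|\cdot\|^2$ is convex, where $\mu>0$.
\end{assump}

Put $\kappa=L/\mu\ge1$ and $\Delta=F(x_{\mathrm{in}})-F(x_*)$, where $x_{\mathrm{in}}$ is the initial point. Assumptions \ref{a1} and \ref{a2} give the familiar inequalities
\begin{equation}\label{eq:smooth}
F(a+b)\le F(a)+\langle\nabla F(a),b\rangle+\frac L2\|b\|^2,\qquad
\|\nabla F(a)\|^2\le 2L\,(F(a)-F(x_*)).
\end{equation}

\section{Algorithm}
We recall S-SNAG-EF from \cite{MS}.

\paragraph*{Parameters}
Besides the feedback strength $\gamma>0$, there is one free parameter, the learning rate $\eta>0$. In terms of $s=\frac12\sqrt{\eta\mu}$, the choices of \cite{MS} read
\begin{equation}\label{eq:par}
\eta=\frac{4s^2}{\mu},\qquad \lambda=\frac s\mu,\qquad \alpha=\frac{s}{2+s},\qquad \beta=\frac{s}{1+s}.
\end{equation}
Initially $x_0=y_0=z_0=x_{\mathrm{in}}$, and the memories $m_{0,p},m^{(y)}_{0,p},m^{(z)}_{0,p}$ are zero.

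\paragraph*{Sparsification and error feedback}
To pass from time $t$ to $t+1$, processor $p$ draws $i\in[N]$ uniformly and computes $g_p=\nabla f_{i,p}(x_t)$. With $n_{t,p}=(1-\beta)m^{(z)}_{t,p}+\beta m_{t,p}$, it broadcasts
\[
\bar g^{(y)}_p=\mathcal C\Big(g_p+\frac\gamma\eta m_{t,p}\Big),\qquad
\bar g^{(z)}_p=\mathcal C\Big(g_p+\frac\gamma\lambda n_{t,p}\Big).
\]
All random choices are independent. Dropping the index $p$ means averaging over the processors, so that $g=\frac1P\sum_pg_p$ and $m_t=\frac1P\sum_pm_{t,p}$.

\paragraph*{Acceleration}
The iterates and the memories are updated by\footnote{These are the recursions analysed in \cite[Appendix B]{MS}. The subroutine OneIterNAG printed there has $y-\Delta_y$ where that analysis uses $x-\Delta_y$.}
\begin{equation}\label{eq:alg}
\begin{aligned}
y_{t+1}&=x_t-\eta\bar g^{(y)},&
m^{(y)}_{t+1,p}&=m_{t,p}+\eta(g_p-\bar g_p^{(y)}),\\
z_{t+1}&=(1-\beta)z_t+\beta x_t-\lambda\bar g^{(z)},\qquad&
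m^{(z)}_{t+1,p}&=n_{t,p}+\lambda(g_p-\bar g_p^{(z)}),\\
x_{t+1}&=(1-\alpha)y_{t+1}+\alpha z_{t+1},&
m_{t+1,p}&=(1-\alpha)m^{(y)}_{t+1,p}+\alpha m^{(z)}_{t+1,p}.
\end{aligned}
\end{equation}
As in \cite[Theorem 4.3]{MS}, the output is $x_T$.

\section{Convergence Analysis}
This section states the two one-step inequalities and the resulting theorem. The proofs are in Appendix \ref{app}. Both propositions require
\begin{equation}\label{eq:cond}
\gamma\le\frac{k}{16d},\qquad s\le\frac\gamma2,\qquad \eta\le\frac1{2L}.
\end{equation}
Define the virtual iterates $\tx_t=x_t-m_t$, $\ty_t=y_t-m^{(y)}_t$, $\tz_t=z_t-m^{(z)}_t$ and the potential
\[
\Phi_t=\E\big[F(\ty_t)-F(x_*)+c\|\tz_t-x_*\|^2\big],\qquad
\text{where}\quad c=\frac{\theta}{2\lambda},\quad \theta=\frac{s(1+s)}{2+s+s^2}.
\]
Since $s\le1$, we have $s/2\le\theta\le s$ and $\mu/4\le c\le\mu/2$.

\begin{prop}[Strongly convex]\label{prop:pot}
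Let Assumptions \ref{a1}--\ref{a4} and \eqref{eq:cond} hold, and put $r_t=L\,\E\|m_t\|^2$. Then
\begin{gather}
\Phi_{t+1}\le(1-\theta)\Phi_t+\frac{\eta\V}{2P}+\frac{\eta L}{2}r_t
+\min\Big\{\frac{r_t}{2},\ 2\theta\sqrt{\kappa r_t\Phi_t}\Big\},\label{eq:pot}\\
\E[F(x_t)-F(x_*)]\le2\Phi_t+2r_t.\label{eq:gap}
\end{gather}
\end{prop}
\begin{rem}
The two entries of the minimum come from the tangent planes of $F$ at $x_t$ and at $\tx_t$. The first will produce the fifth term of \eqref{eq:MS}, and the second will produce the sixth.
\end{rem}

The second inequality controls the compression error.

\begin{prop}\label{prop:mem}
Let Assumption \ref{a3} and \eqref{eq:cond} hold. There are numbers $R_t\ge\E\|m_t\|^2$ with $R_0=0$ and
\begin{equation}\label{eq:mem}
R_{t+1}\le\Big(1-\frac\gamma2\Big)R_t+\frac{s^4}{\mu^2\gamma^3P}\big(\V+\E\|\nabla F(x_t)\|^2\big).
\end{equation}
\end{prop}

An induction on the pair $(\Phi_t,R_t)$ then gives the main result.

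\begin{thm}[Strongly convex]\label{thm:main}
Let Assumptions \ref{a1}--\ref{a4} hold, let $\varepsilon>0$ and $0<\gamma\le k/(16d)$, and put
\[
K=\frac{\kappa}{\gamma^4P}\Big(\kappa+\frac{\V}{\mu\varepsilon}\Big),\qquad
H=\sqrt\kappa+\frac{\V}{P\mu\varepsilon}+\frac1\gamma+\min\big\{K^{1/3},(\kappa K)^{1/4}\big\}.
\]
With $s=1/(64H)$ in \eqref{eq:par}, S-SNAG-EF satisfies, for every $T\ge0$,
\[
\E[F(x_T)-F(x_*)]\le\max\big\{\varepsilon,\ 8\Delta(1-s/8)^T\big\}.
\]
In particular, the expected gap is at most $\varepsilon$ whenever $T\ge512H\log(8\Delta/\varepsilon)$.
\end{thm}

\paragraph*{Comparison: The Full Bound of Murata and Suzuki}
Take $\gamma=\Theta(k/d)$, as in \cite{MS}. Use the first entry of the minimum when $\V/(\mu\varepsilon)\le\kappa$, and the second otherwise. This gives
\[
\min\big\{K^{1/3},(\kappa K)^{1/4}\big\}\le
\Big(\frac{2\kappa^2}{\gamma^4P}\Big)^{1/3}+\Big(\frac{2L^2\V}{\gamma^4P\mu^3\varepsilon}\Big)^{1/4}.
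\]
Up to constants, these are the last two terms of \eqref{eq:MS}. Hence Theorem \ref{thm:main} implies \eqref{eq:MS} for all values of the parameters, even with the fourth term deleted.

\paragraph*{High Compression: Linear Dependence on $d/k$}
The quantity $(\kappa K)^{1/4}$ is proportional to $1/\gamma$. Thus $H$ grows at most linearly in $d/k$, whereas \eqref{eq:MS} contains the powers $3/2$ and $4/3$.

\section{Extension to Nonconvex Cases}
Without convexity, Murata and Suzuki place S-SNAG-EF inside a proximal point loop, called Reg-S-SNAG-EF. Starting from $a_0=x_{\mathrm{in}}$, stage $j\in[S]$ runs $T$ iterations on $F_j=F+L\|\cdot-a_{j-1}\|^2$ from the point $a_{j-1}$, and calls the result $a_j$. The output $x_{\mathrm{out}}$ is drawn uniformly from $a_1,\dots,a_S$. Their reduction turns Theorem \ref{thm:main} into the following statement.

\begin{thm}[General nonconvex]\label{thm:nc}
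Let Assumptions \ref{a1}--\ref{a3} hold, let $0<\varepsilon\le2L\Delta$, and let $\gamma=\Theta(k/d)$ be at most $k/(16d)$. Choose the inner parameters by Theorem \ref{thm:main}, with $(L,\mu,\varepsilon)$ replaced by $(3L,L,\varepsilon/(80L))$. For $S=\lceil16L\Delta/\varepsilon\rceil$ and $T=\lceil512H\log(56S)\rceil$, we have $\E\|\nabla F(x_{\mathrm{out}})\|^2\le\varepsilon$ and
\[
ST=\widetilde O\left(\frac{\V L\Delta}{P\varepsilon^2}+\frac dk\frac{L\Delta}{\varepsilon}
+\frac{d}{kP^{1/4}}\frac{L\V^{1/4}\Delta}{\varepsilon^{5/4}}\right).
\]
\end{thm}
\begin{rem}
This is the bound of \cite[Theorem 5.1]{MS} without the terms in $(d/k)^{3/2}$ and $(d/k)^{4/3}$. If $\varepsilon>2L\Delta$, then $x_{\mathrm{in}}$ is already accurate enough by \eqref{eq:smooth}.
\end{rem}

\section{Conclusion}
We derived the iteration complexity of S-SNAG-EF from two one-step inequalities and an induction. Choosing between two tangent planes removes the need to cancel gradient norms across iterations. The same argument shows that the complexity is at most linear in $d/k$, for both strongly convex and nonconvex objectives.

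\appendix
\section{Analysis of S-SNAG-EF}\label{app}
Let $\E_t$ denote expectation given the first $t$ iterations, and write $h=\nabla F(x_t)$. Assumption \ref{a3} and the independence of the samples give
\begin{equation}\label{eq:mom}
\E_t\,g=h,\qquad \E_t\|g\|^2\le\|h\|^2+\frac\V P,\qquad \frac1P\sum_p\E_t\|g_p\|^2\le\|h\|^2+\V.
\end{equation}
The middle inequality uses $\E_t\|g_p-\E_tg_p\|^2\le\E_t\|g_p-h\|^2$, so the local means may differ. We also put $\nu=\beta(1-\alpha)=\frac{2s}{(1+s)(2+s)}$. Then
\begin{equation}\label{eq:nu}
\alpha=\theta(1-\nu),\qquad \theta\le\nu\le s(1-\theta).
\end{equation}
Indeed, $1-\nu=\frac{2+s+s^2}{(1+s)(2+s)}$ gives the identity and also $\nu=s(1-\theta)(1-\nu)$. The inequality $\theta\le\nu$ is equivalent to $3s+2s^2+s^3\le2$, which holds because $s\le1/32$ by \eqref{eq:cond}.

\subsection{Analysis of $\E\|m_t\|^2$}
\begin{proof}[Proof of Proposition \ref{prop:mem}]
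Let $\rho=s/\gamma$. Stack the two vectors that are fed back as $M_{t,p}=(m_{t,p},\rho n_{t,p})\in\R^{2d}$, and set
\[
R_t=\E\Big\|\frac1P\sum_pM_{t,p}\Big\|^2+\frac1{P^2}\sum_p\E\|M_{t,p}\|^2.
\]
Clearly $R_0=0$ and $R_t\ge\E\|m_t\|^2$. Since $n_{t+1,p}=\nu m^{(y)}_{t+1,p}+(1-\nu)m^{(z)}_{t+1,p}$, the right column of \eqref{eq:alg} becomes
\[
M_{t+1,p}=B\big((1-\gamma)M_{t,p}+\xi_p\big),\qquad
B=\begin{pmatrix}1-\alpha&\alpha/\rho\\ \rho\nu&1-\nu\end{pmatrix}.
\]
Here $B$ acts blockwise, and
\[
\xi_p=\gamma M_{t,p}+(\eta g_p,\rho\lambda g_p)-(\eta\bar g^{(y)}_p,\rho\lambda\bar g^{(z)}_p)
\]
is the fresh compression noise. The diagonal part of $B$ has norm at most $1$. Its off-diagonal entries satisfy $\alpha/\rho\le\gamma/2$ and $\rho\nu\le s^2/\gamma\le\gamma/2$. Hence $\|B\|^2\le(1+\gamma/2)^2\le1/(1-\gamma)$.

Given the past and the samples $g_p$, the $\xi_p$ are independent and centred. All cross terms involving them therefore vanish, and
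\[
R_{t+1}\le\frac1{1-\gamma}\Big((1-\gamma)^2R_t+\frac2{P^2}\sum_p\E\|\xi_p\|^2\Big).
\]
By \eqref{eq:comp}, $\E\|\xi_p\|^2\le2\omega\gamma^2\E\|M_{t,p}\|^2+2\omega(\eta^2+\rho^2\lambda^2)\E\|g_p\|^2$. Together with \eqref{eq:mom}, this gives
\[
R_{t+1}\le(1-\gamma)R_t+\frac{4\omega}{1-\gamma}\Big(\gamma^2R_t+\frac{\eta^2+\rho^2\lambda^2}{P}\big(\V+\E\|h\|^2\big)\Big).
\]
The first condition in \eqref{eq:cond} says $8\gamma(\omega+1)\le1$, so $4\omega/(1-\gamma)\le1/(2\gamma)$. It also gives $\eta\le\rho\lambda=s^2/(\mu\gamma)$. Substituting these two bounds proves \eqref{eq:mem}.
\end{proof}

\subsection{Analysis for Convex Cases}
After a translation, we may assume in this subsection that $x_*=0$ and $F(x_*)=0$.

\begin{proof}[Proof of Proposition \ref{prop:pot}]
We omit the index $t$. Put
\[
w=(1-\beta)\tz+\beta\tx=\nu\ty+(1-\nu)\tz,\qquad u=(1-\theta)\ty.
\]
Averaging the right column of \eqref{eq:alg}, subtracting it from the left, and using \eqref{eq:nu}, we get
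\[
\ty_{t+1}=\tx-\eta g,\qquad \tz_{t+1}=w-\lambda g,\qquad \tx=(1-\alpha)\ty+\alpha\tz=u+\theta w.
\]

\emph{Contraction.} Strong convexity of $F$ and convexity of $\|\cdot\|^2$ give
\[
F(u)\le(1-\theta)F(\ty)-\frac\mu2\theta(1-\theta)\|\ty\|^2,\qquad
\|w\|^2\le\nu\|\ty\|^2+(1-\nu)\|\tz\|^2.
\]
By \eqref{eq:nu}, $c\nu\le\frac\mu2\theta(1-\theta)$ and $1-\nu\le1-\theta$. Hence
\begin{equation}\label{eq:mix}
\E\big[F(u)+c\|w\|^2\big]\le(1-\theta)\Phi_t.
\end{equation}

\emph{Gradient step.} Let $\widetilde h=\nabla F(\tx)$, so that $\|\widetilde h-h\|\le L\|m\|$. Apply \eqref{eq:smooth} to $F(\tx-\eta g)$ and expand $c\|w-\lambda g\|^2$. The total coefficient of $\|g\|^2$ is $L\eta^2/2+\theta\lambda/2\le\eta/4+\eta/8\le\eta/2$. Thus \eqref{eq:mom} yields
\begin{align}
\E_t\big[F(\ty_{t+1})+c\|\tz_{t+1}\|^2\big]
&\le F(\tx)-\theta\langle h,w\rangle+c\|w\|^2-\eta\langle\widetilde h,h\rangle+\frac\eta2\|h\|^2+\frac{\eta\V}{2P}\notag\\
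&\le F(u)+c\|w\|^2+D+\frac{\eta L^2}{2}\|m\|^2+\frac{\eta\V}{2P},\label{eq:step}
\end{align}
where we used $\|h\|^2-2\langle\widetilde h,h\rangle\le\|\widetilde h-h\|^2$ and set $D=F(\tx)-F(u)-\langle h,\tx-u\rangle$.

\emph{Two tangent planes.} Bound $F(u)$ from below by the tangent plane at $x$, and then by the one at $\tx$. This gives, respectively,
\begin{align*}
D&\le F(\tx)-F(x)-\langle h,\tx-x\rangle\le\frac L2\|m\|^2,\\
D&\le\langle\widetilde h-h,\tx-u\rangle\le\theta L\|m\|\,\|w\|.
\end{align*}
By \eqref{eq:mix}, $\E\|w\|^2\le\Phi_t/c\le4\Phi_t/\mu$. The Cauchy--Schwarz inequality then gives $\E D\le\min\{r_t/2,\,2\theta\sqrt{\kappa r_t\Phi_t}\}$. Taking expectations in \eqref{eq:step} and using \eqref{eq:mix} proves \eqref{eq:pot}.

\emph{The actual iterate.} By \eqref{eq:smooth} and Young's inequality, $F(a+b)\le2F(a)+L\|b\|^2$. Take $a=(1-\alpha)\ty$ and $b=\alpha\tz+m$. Since $F(a)\le F(\ty)$ by convexity,
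\[
F(x)\le2F(\ty)+2L\alpha^2\|\tz\|^2+2L\|m\|^2.
\]
As $L\alpha^2\le\eta L\mu/16\le c$, this proves \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put
\[
e_t=\max\{\varepsilon/4,\ 2\Delta(1-s/8)^t\},\qquad \delta=\frac1{64}\max\{s,1/\kappa\}.
\]
The choice $s=1/(64H)$ ensures \eqref{eq:cond}, because $\eta L=4s^2\kappa$. It also gives $s\V/(P\mu\varepsilon)\le1/64$. Finally, it gives $s^3K\le64^{-3}$ or $s^4\kappa K\le64^{-4}$, and in either case $s^4K\le\delta/32$.

We claim that for all $t\ge0$,
\begin{equation}\label{eq:ind}
\Phi_t\le e_t\qquad\text{and}\qquad LR_t\le\delta e_t.
\end{equation}
By \eqref{eq:gap}, the claim at time $t$ implies $\E F(x_t)\le4e_t$, which is the assertion of the theorem. The claim holds at $t=0$, because $R_0=0$ and $c\|x_0\|^2\le\frac\mu2\|x_0\|^2\le\Delta$.

Assume \eqref{eq:ind} at time $t$. Then $\E\|\nabla F(x_t)\|^2\le2L\,\E F(x_t)\le8Le_t$, and $\V\le4\V e_t/\varepsilon$. So \eqref{eq:mem} gives
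\[
LR_{t+1}\le\Big(1-\frac\gamma2\Big)\delta e_t+8\gamma s^4Ke_t\le\Big(1-\frac\gamma4\Big)\delta e_t.
\]
Next, $r_t\le\delta e_t$ and $\theta\ge s/2$, so each of the three error terms in \eqref{eq:pot} is at most $\theta e_t/4$:
\begin{itemize}
\item The first is $2s^2\V/(\mu P)\le s\varepsilon/32\le se_t/8$.
\item The second is at most $\eta L\delta e_t/2=\max\{\eta Ls,4s^2\}\,e_t/128\le se_t/128$.
\item In the third, the first entry is at most $se_t/128$ if $\delta=s/64$, and the second entry is at most $\theta e_t/4$ if $\delta=1/(64\kappa)$.
\end{itemize}
Hence $\Phi_{t+1}\le(1-\theta/4)e_t$. Both $\gamma/4$ and $\theta/4$ are at least $s/8$, and $(1-s/8)e_t\le e_{t+1}$. This proves \eqref{eq:ind} at time $t+1$.
\end{proof}

\subsection{Analysis for Nonconvex Cases}
\begin{proof}[Proof of Theorem \ref{thm:nc}]
We follow the reduction in \cite{MS}. Each $F_j$ is $3L$-smooth and $L$-strongly convex. Adding the same quadratic to every $f_{i,p}$ preserves Assumption \ref{a3}. Put $\varepsilon'=\varepsilon/(80L)$ and $G_j=F_j(a_j)-\min F_j$. Since $\min F_j\le F_j(a_{j-1})=F(a_{j-1})$,
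\begin{equation}\label{eq:prox}
F(a_j)+L\|a_j-a_{j-1}\|^2\le F(a_{j-1})+G_j.
\end{equation}
The initial gap of stage $j$ is at most $F(a_{j-1})-F(x_*)$. Applying Theorem \ref{thm:main} conditionally on $a_{j-1}$ therefore gives
\[
\E G_j\le\varepsilon'+\frac{\E[F(a_{j-1})-F(x_*)]}{7S}.
\]
It follows by induction that $\E G_j\le2\varepsilon'$ for all $j\in[S]$. Indeed, if this holds at the earlier stages, then \eqref{eq:prox} bounds the numerator by $\Delta+2S\varepsilon'\le7S\varepsilon'$.

By \eqref{eq:smooth} for $F_j$ and by \eqref{eq:prox},
\[
\|\nabla F(a_j)\|^2\le2\|\nabla F_j(a_j)\|^2+8L^2\|a_j-a_{j-1}\|^2
\le20LG_j+8L\big(F(a_{j-1})-F(a_j)\big).
\]
Averaging over $j$ gives $\E\|\nabla F(x_{\mathrm{out}})\|^2\le40L\varepsilon'+8L\Delta/S\le\varepsilon$. The inner condition number is $3$, so
\[
H=O\Big(\frac{\V}{P\varepsilon}+\frac1\gamma+\frac1\gamma\Big(\frac{\V}{P\varepsilon}\Big)^{1/4}\Big).
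\]
Together with $S=O(L\Delta/\varepsilon)$, this gives the bound on $ST$.
\end{proof}

\end{document}
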